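\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bm}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near/Far-Field Channel Estimation Under Arbitrary Scattering: A Converse to Block Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Near-field channels of extremely large-scale antenna arrays are block sparse in a chirp-modulated Fourier basis, which leads to estimators that use on the order of $\sqrt N$ pilots for $N$ antennas. We ask how many pilots are really needed when the scattering environment is arbitrary, treating linear and planar arrays with exact spherical waves. We first prove a converse to block sparsity: all steering vectors that keep a quarter of their energy in a given $K$-dimensional subspace are covered by blocks of total size $O(K\ln N)$. For linear arrays the logarithm is necessary. It follows that the pilot overhead of any Rayleigh fading channel with known covariance equals, up to logarithmic factors, a Hausdorff content of the region that holds most of the scattered power. We then show that the covariance need not be known. From one fading block and random pilots, a polynomial-time estimator attains, up to a constant factor and the noise floor, the error of the best covariance-aware scheme with $K$ noiseless adaptive pilots. Its overhead exceeds $K$ by a factor that is polylogarithmic in $N$ at fixed signal-to-noise ratio (SNR) and is $N^{o(1)}$ at any polynomial SNR. Nothing is assumed about the number, separation or powers of the paths.
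\end{abstract}

\section{Introduction}
Extremely large-scale antenna arrays (ELAAs) at millimeter wave and terahertz frequencies place many users and scatterers inside the Rayleigh distance. Each path then has a distance as well as a direction. Estimating all $N$ channel coefficients separately is too expensive, so the basic question of channel acquisition is how many pilots a given propagation environment requires.

In the far field the answer is classical. Szeg\H{o}'s theorem identifies the effective rank of the channel covariance with the size of the angular support \cite{Adhikary13}, and a few off-grid paths can be recovered with or without angular separation \cite{Tang13,Chen16,Cai26}. These results rest on shift invariance, which spherical waves lack.

For the near field, Cui and Dai \cite{CuiDai22} introduced a polar-domain dictionary, whose atoms are strongly correlated. Wang, Fang, Duan and Li \cite{Wang24} replaced it by a Fourier matrix modulated by one chirp. From the coherence of two steering vectors they deduced that each path occupies a block of $O(\sqrt N)$ significant coefficients, and they obtained a block restricted isometry property with $O(\sqrt N)$ pilots. Other approaches use prolate dictionaries \cite{Liu23}, lifted atomic norms \cite{Daei26} or subarray fusion \cite{Chen26}. These methods are designed for a few discrete paths. To our knowledge, none has been shown to approach the smallest possible overhead for general scattering.

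A second line of work counts the degrees of freedom between an aperture and a source region through spatial bandwidth or shadow area \cite{Bucci89,Ding22,Gustafsson24}. Such formulas describe regular regions that span many resolution cells. They are not uniform over environments that mix points, clusters and surfaces at many scales, and they do not explain how to exploit a region that is unknown. General sparse regression does not fill this gap. For correlated dictionaries, efficient high-accuracy recovery faces complexity barriers \cite{Zhang14}, and the guarantee of \cite{Chandra25} requires a random sparse support.

In this paper we show that blocks, allowed to have different curvatures and sizes, are the \emph{only} way in which a set of steering vectors can be close to a low-dimensional subspace (Theorem~\ref{th:inv}). Hence a subspace that captures some paths roughly can be enlarged, by a polylogarithmic factor, to one that captures them almost exactly. This gives a geometric formula for the pilot overhead of every scattering environment (Theorem~\ref{th:law}). It also gives an efficient estimator that nearly attains this overhead without knowing the environment (Theorem~\ref{th:est}). In the special case of $L$ paths at polynomial SNR, the overhead is $LN^{o(1)}$, whereas the representation of \cite{Wang24} has order $L\sqrt N$ coefficients.

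Section~\ref{s2} describes the model. Section~\ref{s3} establishes the converse to block sparsity, and Section~\ref{s4} presents the estimator. Section~\ref{s5} concludes. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}
\label{s2}
\subsection{System Model}
A base station with $N$ antennas sends $T$ pilots within one fading block. A single-antenna user observes
\begin{align}
\bm y=\bm F\bm h+\bm w,\qquad \bm w\sim\mathcal{CN}(\bm 0,\sigma^2\bm I).
\end{align}
As in \cite{Wang24}, the entries of $\bm F\in\mathbb C^{T\times N}$ are i.i.d., either $\mathcal{CN}(0,1/N)$ or uniform on $\{\pm1/\sqrt N\}$. The quantities $\bm F,\bm h,\bm w$ are independent. We normalize $\E\|\bm h\|^2=1$, so the SNR per pilot is $1/(N\sigma^2)$.

\subsection{Channel Model}
The array is linear ($q=1$) or square ($q=2$), with half-wavelength spacing and $N=n^q$ elements, $n\ge2$. We measure length in units of $D=n\lambda_c/2$, where $\lambda_c$ is the wavelength. The antennas are then at the points $x\in\{0,1/n,\dots,(n-1)/n\}^q$.

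A scatterer with lateral position $u\in\mathbb R^q$ and height $v>0$ above the array is described by
\begin{align}
\xi=(\alpha,\beta)\triangleq(-u/v,\ 1/v).
\end{align}
For $q=1$, angle $\theta$ and physical distance $r$, this reads $\alpha=-\tan\theta$ and $\beta=D/(r\cos\theta)$. Let $G(z)\triangleq z(1+z^Tz)^{-1/2}$. The path difference between antenna $x$ and the origin is
\begin{align}
\varphi_\xi(x)&=\sqrt{|x-u|^2+v^2}-\sqrt{|u|^2+v^2}\notag\\
&=\int_0^1x^TG(\alpha+s\beta x)\,ds, \label{phi}
\end{align}
and $\nabla\varphi_\xi(x)=G(\alpha+\beta x)$. The integral also covers $\beta=0$, which is the far field. The steering vector $\bm a_\xi$ has entries
\begin{align}
\bm a_\xi(x)=N^{-1/2}e^{-\jj\pi n\varphi_\xi(x)}.
\end{align}
No Fresnel approximation is made. Our only geometric assumption is the following.
\begin{itemize}
\item[A1] For a fixed $A\ge1$, all scatterers lie in $\Omega\triangleq[-A,A)^q\times[0,2A)$.
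\end{itemize}
This excludes grazing directions. It allows distances from a fraction of the aperture, far inside the Fresnel distance, up to infinity. Throughout, $c$ and $C$ denote positive constants that depend only on $A$.

A \emph{scattering environment} is any probability measure $\nu$ on $\Omega$. The channel follows the uncorrelated scattering model
\begin{align}
\bm h\sim\mathcal{CN}(\bm 0,\bm R),\qquad \bm R=\int_\Omega\bm a_\xi\bm a_\xi^H\,d\nu(\xi).
\end{align}
A measure with $L$ atoms gives $L$ paths with independent Rayleigh gains. Other measures describe clusters, walls and diffuse backgrounds. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bm R$. Our benchmark is
\begin{align}
\mathcal E(K)\triangleq\sum_{i>K}\lambda_i=\min_{\dim W\le K}\int\dist(\bm a_\xi,W)^2\,d\nu(\xi). \label{tail}
\end{align}
This is the least mean square error (MSE) of a scheme that knows $\nu$ and uses $K$ noiseless, adaptively chosen pilots. Indeed, given the observations of such a scheme, $\bm h$ is Gaussian and its covariance differs from $\bm R$ by a matrix of rank at most $K$. By Weyl's inequalities its trace is at least $\mathcal E(K)$, and eigenvector pilots attain this value.

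\section{Block Sparsity and Its Converse}
\label{s3}
\subsection{Blocks and Content}
Let $i_0=\lceil\log_2n\rceil$. For $0\le i\le i_0$, divide $\Omega$ into half-open dyadic cubes of side $2A2^{-i}$. A cube $Q$ of level $i$ has \emph{size} $\kappa(Q)\triangleq2^{q(i_0-i)}$. The cubes of size one are called \emph{cells}. They play the role of the resolution cells of the array.

\begin{proposition}
\label{pr:block}
Let $Q$ be a cube with center $\xi_Q$, and let $0<\zeta\le1/2$. Let the \emph{block} $\mathcal B_\zeta(Q)$ consist of the vectors $P(x)\bm a_{\xi_Q}(x)$, where $P$ is a polynomial of degree at most $C(\kappa(Q)^{1/q}+\ln(1/\zeta))$ in each variable. Then
\begin{align}
\dim\mathcal B_\zeta(Q)\le C\kappa(Q)\ln^q(1/\zeta),
\end{align}
and $\dist(\bm a_\xi,\mathcal B_\zeta(Q))\le\zeta$ for all $\xi\in Q$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:block}.
\end{IEEEproof}

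This is a high-accuracy form of the observation in \cite{Wang24}. For a linear array, a path beyond the Fresnel distance has $\beta=O(N^{-1/2})$. A cube that contains all such distances has size of order $\sqrt N$, which is the block length found there.

\begin{definition}
The \emph{content} $\mathcal H(E)$ of a set $E\subset\Omega$ is the minimum of $\sum_Q\kappa(Q)$ over all covers of $E$ by dyadic cubes.
\end{definition}

This is a $q$-dimensional Hausdorff content in $\mathbb R^{q+1}$, taken at the resolution of the array. An optimal cover is found by dynamic programming. For a cell $Q$, put $H(Q)=1$ if it meets $E$ and $H(Q)=0$ otherwise. For a larger cube, put
\begin{align}
H(Q)=\min\Big\{\kappa(Q),\sum_{Q'\text{ child of }Q}H(Q')\Big\}. \label{dp}
\end{align}
Then $\mathcal H(E)=H(\Omega)$.

\subsection{Coherence of Spherical-Wave Steering Vectors}
Fix a smooth taper $\chi:\mathbb R^q\to[0,1]$ that is supported in $(0,1)^q$ and equals one on $[0.01,0.99]^q$. Put $\tilde{\bm a}_\xi(x)=\chi(x)\bm a_\xi(x)$. The taper is used only in the analysis. The next bound is the counterpart, for exact waves and both array shapes, of the Fresnel integral estimates in \cite{CuiDai22,Wang24}.

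\begin{proposition}
\label{pr:coh}
For all $\xi,\xi'\in\Omega$,
\begin{align}
|\tilde{\bm a}_\xi^H\tilde{\bm a}_{\xi'}|^2\le C(1+n|\xi-\xi'|)^{-q}.
\end{align}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{a:coh}.
\end{IEEEproof}

The exponent $q$ here equals the exponent in the block size. This match is what makes a converse possible.

\subsection{The Converse}
For a subspace $W\subset\mathbb C^N$ with orthogonal projector $\bm P_W$, define
\begin{align}
E(W)\triangleq\{\xi\in\Omega:\|\bm P_W\bm a_\xi\|\ge1/2\}.
\end{align}

\begin{theorem}
\label{th:inv}
Every subspace $W$ satisfies
\begin{align}
\mathcal H(E(W))\le C\dim W\,\ln N.
\end{align}
For $q=1$ and all large $N$, there is a nonzero $W$ with $\mathcal H(E(W))\ge c\dim W\,\ln N$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:inv}.
\end{IEEEproof}

To use the theorem in an algorithm, we discretize $\Omega$. By \eqref{phi}, $\|\bm a_\xi-\bm a_{\xi'}\|\le Cn|\xi-\xi'|$. Hence there is a grid $\mathcal G$ of at most $CN^3$ points such that every $\xi\in\Omega$ has a grid point $\xi'$ in the same cell with
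\begin{align}
\|\bm a_\xi-\bm a_{\xi'}\|\le1/(4\sqrt N). \label{grid}
\end{align}
Compute an optimal cover of $E(W)\cap\mathcal G$ by \eqref{dp}, breaking ties by a fixed rule. The \emph{completion} of $W$ is
\begin{align}
\cl_\zeta(W)\triangleq W+\sum_{Q\text{ in the cover}}\mathcal B_\zeta(Q).
\end{align}

\begin{corollary}
\label{co:cl}
We have $\dim\cl_\zeta(W)\le C\dim W\ln N\ln^q(1/\zeta)$. Moreover, for every $\xi\in\Omega$,
\begin{align}
\dist(\bm a_\xi,W)\le\tfrac12\ \Longrightarrow\ \dist(\bm a_\xi,\cl_\zeta(W))\le\zeta.
\end{align}
\end{corollary}
\begin{IEEEproof}
The dimension bound follows from Theorem~\ref{th:inv} and Proposition~\ref{pr:block}. If $\dist(\bm a_\xi,W)\le1/2$, the point $\xi'$ in \eqref{grid} has $\|\bm P_W\bm a_{\xi'}\|\ge\sqrt3/2-1/4>1/2$. The cover therefore contains the cell of $\xi'$, and with it $\xi$.
\end{IEEEproof}

\begin{remark}
General dictionaries have no such property. The unit vectors $(\sqrt3\bm e_1+\bm e_m)/2$, $2\le m\le N$, are all within $1/2$ of one line. Approximating them within $1/4$ takes a subspace of dimension proportional to $N$.
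\end{remark}

\subsection{Pilot Overhead With Known Covariance}
Let $\mathcal P(K)$ be the least $\nu$-mass left uncovered by a family of cubes of total size at most $K$. This geometric quantity controls the eigenvalue tail of $\bm R$, as the angular spectrum does in the far field.

\begin{theorem}
\label{th:law}
For every $\nu$, every $K\ge1$ and $0<\zeta\le1/2$,
\begin{align}
\mathcal P(CK\ln N)&\le\tfrac43\,\mathcal E(K),\label{law1}\\
\mathcal E\big(CK\ln^q(1/\zeta)\big)&\le\mathcal P(K)+\zeta^2.\label{law2}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $W$ attain the minimum in \eqref{tail}. Outside $E(W)$ the integrand exceeds $3/4$, so $\nu(\Omega\setminus E(W))\le\frac43\mathcal E(K)$. Covering $E(W)$ by Theorem~\ref{th:inv} gives \eqref{law1}. For \eqref{law2}, take a family of cubes that attains $\mathcal P(K)$ and use the sum of its blocks in \eqref{tail}.
\end{IEEEproof}

\section{Channel Estimation and Pilot Overhead Analysis}
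\label{s4}
\subsection{Channel Estimation}
We now suppose that $\nu$ is unknown. The estimator alternates a Lasso step with a completion step. We do not expect the Lasso to select the true paths. We show only that the span of its selection comes within distance $1/2$ of most strong paths. Corollary~\ref{co:cl} then removes those paths almost exactly, which exposes the weaker ones. Leaving previously found components unpenalized is an idea from \cite{Vaswani10,WangYin10}.

Each stage sees the data through fresh artificial noise. This limits what the early stages learn about the fading, so that later stages can still use its randomness.

The inputs are $\bm y$, $\bm F$, a failure probability $\delta\in(0,1/2]$ and a noise floor $\epsilon\in(0,1/2]$ with $N\sigma^2\le\epsilon$. With $C_0$ a sufficiently large constant, set
\begin{align}
\ell&=\ln\frac{C_0N}{\epsilon\delta},& J&=\Big\lceil\sqrt{\ln(1/\epsilon)/\ln\ell}\,\Big\rceil,\notag\\
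\rho&=2e^{\sqrt{\ln(1/\epsilon)\ln\ell}},& \Gamma&=\ell^{4(J+3)}/\delta,\notag\\
\Lambda&=(\ell\,\Gamma\rho)^2,& K&=\lfloor T/\Lambda\rfloor,\notag\\
s_k&=2K^{-1/2}\rho^{-k},& \zeta&=e^{-2\ell}.\label{par}
\end{align}

The dictionary $\mathcal D$ consists of the vectors $\bm a_\xi$, $\xi\in\mathcal G$, and the standard basis vectors, each multiplied by $\pm1$ and $\pm\jj$. Let $\|\cdot\|_{\mathcal D}$ be the norm with unit ball $\conv\mathcal D$, and let $\langle\bm u,\bm v\rangle=\mathrm{Re}(\bm u^H\bm v)$. The basis vectors and \eqref{grid} give
\begin{align}
\|\bm v\|_{\mathcal D}\le\sqrt{2N}\|\bm v\|,\qquad\|\gamma\bm a_\xi\|_{\mathcal D}\le2|\gamma| \label{atom}
\end{align}
for all $\bm v\in\mathbb C^N$, $\gamma\in\mathbb C$ and $\xi\in\Omega$.

Split the pilots into two groups of $\lfloor T/2\rfloor$ and multiply each by $(N/\lfloor T/2\rfloor)^{1/2}$. From now on $\bm y=\bm F\bm h+\bm w$ and $\bm y'=\bm F'\bm h+\bm w'$ denote these groups. Thus $\E\|\bm F\bm v\|^2=\|\bm v\|^2$ and $\E\|\bm w\|^2\le\epsilon$.

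Start from $U_0=\{\bm 0\}$. For $k=1,\dots,J$, do the following.
\begin{enumerate}
\item Draw $\bm z_k\sim\mathcal{CN}(\bm 0,s_k^2\bm I)$ and put $\bm y_k=\bm y+\bm z_k$.
\item Let $\bm r_k$ be the Euclidean projection of $\bm y_k$ onto
\begin{align*}
\mathcal C_k=\{\bm r\perp\bm FU_{k-1}:\langle\bm r,\bm F\bm d\rangle\le\ell s_k\ \ \forall\bm d\in\mathcal D\}.
\end{align*}
This is the residual of the Lasso with penalty $\ell s_k\|\cdot\|_{\mathcal D}$ and with $U_{k-1}$ unpenalized.
\item Among the atoms with $\langle\bm r_k,\bm F\bm d\rangle=\ell s_k$, choose by a fixed rule a maximal set $\mathcal A_k$ whose images under $\bm F$ are linearly independent over $\mathbb R$ modulo $\bm FU_{k-1}$.
\item Put $W_k=U_{k-1}+\spn_{\mathbb C}\mathcal A_k$ and $U_k=\cl_\zeta(W_k)$.
\end{enumerate}
Then, for $k=0,\dots,J$, let $\hat{\bm h}_k$ minimize $\|\bm y-\bm F\bm v\|$ over
\begin{align}
\bm v\in U_k+\Gamma Ks_k\conv\mathcal D. \label{fit}
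\end{align}
The output $\hat{\bm h}$ is the candidate with the least $\|\bm y'-\bm F'\hat{\bm h}_k\|$.

The procedure consists of $2J+1$ convex quadratic programs of size polynomial in $N$, together with linear algebra and the recursion \eqref{dp}. It is polynomial-time in this usual sense. We do not analyze rounding errors.

\subsection{Number of Pilots}
\begin{theorem}
\label{th:est}
Let $\Lambda\le T\le N$. For every scattering environment $\nu$, with probability at least $1-\delta$,
\begin{align}
\|\hat{\bm h}-\bm h\|^2\le C\ln(1/\delta)\big(\mathcal E(\lfloor T/\Lambda\rfloor)+\epsilon\big).
\end{align}
The factor $\Lambda$ in \eqref{par} satisfies
\begin{align}
\Lambda\le\delta^{-2}\ell^{\,C}\exp\big(10\sqrt{\ln(1/\epsilon)\ln\ell}\,\big).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{a:est}.
\end{IEEEproof}

For fixed $\delta$, the factor $\Lambda$ is polylogarithmic in $N$ whenever $1/\epsilon$ is, and it is $N^{o(1)}$ whenever $1/\epsilon\le N^{O(1)}$. Combining Theorems~\ref{th:law} and~\ref{th:est} answers the question posed in the introduction.

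\begin{corollary}
Let $H_\nu(\epsilon)$ be the least content of a set that holds a fraction $1-\epsilon$ of the scattered power.
\begin{enumerate}
\item Any scheme with MSE at most $3\epsilon/4$ uses at least $cH_\nu(\epsilon)/\ln N$ pilots, even if it knows $\nu$ and its pilots are adaptive and noiseless.
\item If $C\Lambda H_\nu(\epsilon)\ln^q(1/\epsilon)\le T\le N$, the estimator above has squared error at most $C\epsilon\ln(1/\delta)$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim is \eqref{law1}. For the second, apply \eqref{law2} with $\zeta=\epsilon$ and then Theorem~\ref{th:est}.
\end{IEEEproof}

\begin{remark}
A single $\ell_1$ fit without completion can be analyzed as in Appendix~\ref{a:est}. The resulting bound is of order $K\ln N/\epsilon$ pilots, which grows linearly with the SNR. Completion is what makes this growth subpolynomial. Note also that the channel need not be sparse in $\mathcal D$. A filled cube of size $K$ contains $K^{1+1/q}$ cells and may hold infinitely many paths, yet its content is at most $K$.
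\end{remark}

\section{Conclusions}
\label{s5}
Every set of spherical-wave steering vectors that is close to a low-dimensional subspace is covered by blocks of nearly the same total dimension. The pilot overhead of a hybrid near/far-field channel is therefore a Hausdorff content of its scatterers, and an efficient estimator nearly attains it without knowing them. The results are scaling laws. The constants are large, and we make no claim about performance at present array sizes. Theorem~\ref{th:inv} is deterministic, while Theorem~\ref{th:est} uses Gaussian fading. We have not determined whether $\Lambda$ can be made polylogarithmic in the SNR, or whether a similar guarantee holds for worst-case gains.

\appendices

\section{Proof of Proposition~\ref{pr:block}}
\label{a:block}
If $|\mathrm{Im}\,z|\le1/2$, then $\mathrm{Re}(1+z^Tz)\ge3/4$, so $G$ is holomorphic there. By \eqref{phi}, the functions $\varphi_\xi$ extend holomorphically to a fixed complex neighborhood of $[0,1]^q$, on which $|\varphi_\xi-\varphi_{\xi'}|\le C|\xi-\xi'|$. For $\xi\in Q$, the ratio $\bm a_\xi(x)/\bm a_{\xi_Q}(x)$ is thus bounded on this neighborhood by $\exp(C\kappa(Q)^{1/q})$.

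The neighborhood contains a product of Bernstein ellipses. By Cauchy's estimate, the Chebyshev coefficient of the ratio with index $(m_1,\dots,m_q)$ has modulus at most
\begin{align*}
2^q\exp\big(C\kappa(Q)^{1/q}-c(m_1+\cdots+m_q)\big).
\end{align*}
Truncating at the stated degree leaves a uniform error of at most $\zeta$ on $[0,1]^q$. Since $\|\bm a_{\xi_Q}\|=1$, the distance bound follows. The dimension bound is a count of monomials.

\section{Proof of Proposition~\ref{pr:coh}}
\label{a:coh}
Let $\psi=\varphi_\xi-\varphi_{\xi'}$ and $\varrho=|\xi-\xi'|$. We may assume $n\varrho\ge1$. Poisson summation gives
\begin{align}
\tilde{\bm a}_\xi^H\tilde{\bm a}_{\xi'}=\sum_{m\in\mathbb Z^q}\int\chi(x)^2e^{\jj\pi n(\psi(x)-2m^Tx)}dx.
\end{align}
The points $z=\alpha+\beta x$ and $z'=\alpha'+\beta'x$ stay in a fixed ball, on which $|G|\le1-c$. Hence $|\nabla\psi-2m|\ge2c|m|$ for $m\ne0$. Three integrations by parts bound the $m$th term by $C(n|m|)^{-3}$. The terms with $m\ne0$ thus sum to $O(n^{-3})$, which is within the claimed bound.

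It remains to treat $m=0$. On the same ball the Jacobian of $G$ satisfies $G'\succeq c\bm I$. We have
\begin{align*}
\nabla\psi&=G(z)-G(z'),\\
\nabla^2\psi&=(\beta-\beta')G'(z)+\beta'\big(G'(z)-G'(z')\big).
\end{align*}
Therefore $|\nabla\psi|\ge c|z-z'|$ and $\sigma_{\min}(\nabla^2\psi)\ge c|\beta-\beta'|-C|z-z'|$. Also $\varrho\le|z-z'|+3|\beta-\beta'|$. It follows that $f=\psi/\varrho$ satisfies
\begin{align}
|\nabla f|+\sigma_{\min}(\nabla^2f)\ge c\quad\text{on }[0,1]^q.
\end{align}
Each derivative of $f$ is bounded uniformly in $\xi,\xi'$, because $\varphi_\xi(x)$ is smooth in $(\xi,x)$.

Split $\chi^2$ into boundedly many smooth pieces $g$, each supported in a ball of sufficiently small fixed radius. On each ball, either $|\nabla f|\ge c$ throughout, or $|\nabla f(x+t)-\nabla f(x)|\ge c|t|$ whenever $x$ and $x+t$ lie in the ball. Put $\omega=\pi n\varrho$. In the first case, integration by parts gives $|\int ge^{\jj\omega f}|\le C\omega^{-3}$. In the second case, integration by parts in $x$ gives
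\begin{align*}
\Big|\int ge^{\jj\omega f}\Big|^2&=\iint g(x+t)g(x)e^{\jj\omega(f(x+t)-f(x))}dx\,dt\\
&\le C\int_{\mathbb R^q}(1+\omega|t|)^{-3}dt\le C\omega^{-q}.
\end{align*}
Summing over the pieces completes the proof.

\section{Proof of Theorem~\ref{th:inv}}
\label{a:inv}
\subsection{The Upper Bound}
We combine a discrete Frostman lemma with the second-moment argument familiar from projection theorems and the planar Kakeya problem \cite{Mattila15}. For $n<200$ the claim holds after enlarging $C$. For $n\ge200$, the taper differs from one on at most a fraction $1/16$ of the antennas. Then $\|\bm a_\xi-\tilde{\bm a}_\xi\|\le1/4$, and so $\|\bm P_W\tilde{\bm a}_\xi\|\ge1/4$ on $E(W)$.

Choose one point of $E(W)$ in each cell that meets it. Visit the cubes from the smallest to the largest, and in each cube $Q$ discard points until at most $\kappa(Q)$ remain. The number left in $Q$ after its visit obeys \eqref{dp}. The final set $Y$ therefore satisfies
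\begin{align}
|Y|=\mathcal H(E(W)),\qquad|Y\cap Q|\le\kappa(Q)\ \text{ for all }Q.
\end{align}
In particular, for every $i\ge0$, a ball of radius $2^i/n$ contains at most $C2^{qi}$ points of $Y$.

Let $\bm M=\sum_{\xi\in Y}\tilde{\bm a}_\xi\tilde{\bm a}_\xi^H$. Apply Proposition~\ref{pr:coh} and sum over the $O(\ln N)$ dyadic shells around each point. Each shell contributes at most $C$, so
\begin{align}
\|\bm M\|_F^2=\sum_{\xi,\xi'\in Y}|\tilde{\bm a}_\xi^H\tilde{\bm a}_{\xi'}|^2\le C|Y|\ln N.
\end{align}
The Cauchy--Schwarz inequality now gives
\begin{align}
|Y|/16\le\tr(\bm P_W\bm M)\le\sqrt{C\dim W\,|Y|\ln N},
\end{align}
which is the claim.

\subsection{The Logarithm Is Necessary}
We use a standard construction of Besicovitch sets \cite{Sawyer87,Wolff99}. Let $q=1$, $m=\lceil\frac12\log_2n\rceil$ and $\varrho=2^{-m}$. For $b\in\{0,1\}^m$, put
\begin{align*}
\beta_b=\sum_{i=1}^mb_i2^{-i},\qquad\alpha_b=-\sum_{i=1}^mb_i2^{-i}\,\frac im.
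\end{align*}
Let $E=\bigcup_b\{\alpha_b\}\times[\beta_b,\beta_b+\varrho)$. Its projection on the $\beta$ axis is $[0,1)$, so $\mathcal H(E)\ge n/(2A)$.

Divide the aperture into $2^m$ subarrays $[x_0,x_0+\varrho)$. Suppose $(k-1)/m\le x_0<k/m$. In the sum
\begin{align*}
\alpha_b+\beta_bx_0=\sum_ib_i2^{-i}(x_0-i/m),
\end{align*}
the terms with $i\ge k$ have total modulus at most $2^{2-k}/m$. The other terms take at most $2^{k-1}$ values in total. Hence the numbers $\alpha+\beta x_0$, $(\alpha,\beta)\in E$, are covered by $C(2^m/m+2^k)$ intervals of length $\varrho$.

Let $z_0$ be the center of such an interval containing $\alpha+\beta x_0$. On the complex disc $|x-x_0|\le2\varrho$ we have $|\varphi_\xi'(x)-G(z_0)|\le C\varrho$. So $e^{-\jj\pi n(\varphi_\xi(x)-G(z_0)x)}$ is bounded there by $e^{Cn\varrho^2}\le C$. A Taylor polynomial of bounded degree approximates it within $1/2$ on the subarray.

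Let $W$ be spanned by the polynomials of that degree times $e^{-\jj\pi nG(z_0)x}$, restricted to the subarray, over all pairs $(x_0,z_0)$. Then $\dist(\bm a_\xi,W)\le1/2$ on $E$, so $E\subset E(W)$. Finally,
\begin{align*}
\dim W\le C\sum_{k=1}^m\frac{2^m}m\Big(\frac{2^m}m+2^k\Big)\le\frac{C4^m}m\le\frac{Cn}{\ln n}.
\end{align*}

\section{Proof of Theorem~\ref{th:est}}
\label{a:est}
The bound on $\Lambda$ is immediate from \eqref{par}. By the choice of $C_0$, we may assume that $\ell$ exceeds any fixed constant. Put
\begin{align}
B=\ell^4,\qquad\tau=(\mathcal E(K)+\epsilon)/K.
\end{align}
We have $s_J<\sqrt\tau\le s_0$. Let $k^*$ be the last index with $s_{k^*}\ge\sqrt\tau$, so that $s_{k^*}<\rho\sqrt\tau$. We show that $\hat{\bm h}_{k^*}$ is accurate. Only stages $k\le k^*$ are analyzed.

\subsection{A Decomposition of the Channel}
By Carath\'eodory's theorem, $\bm R=\sum_lp_l\bm a_l\bm a_l^H$ with at most $N^2+1$ steering vectors $\bm a_l$ from $\Omega$ and with probability weights $p_l$. We call these vectors paths, although they need not be physical ones. Define
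\begin{align*}
\bm Z=(\bm R+\tau\bm I)^{-1},\quad\gamma_l=p_l\bm a_l^H\bm Z\bm h,\quad\omega_l^2=\bm a_l^H\bm Z\bm a_l+K.
\end{align*}
The numbers $p_l\bm a_l^H\bm Z\bm a_l$ are ridge leverage scores, as in \cite{Avron19}. We have
\begin{align}
\bm h=\bm h^\star+\tau\bm Z\bm h,\qquad\bm h^\star\triangleq\bm R\bm Z\bm h=\sum_l\gamma_l\bm a_l.
\end{align}
Since $\tr(\bm R\bm Z)\le K+\mathcal E(K)/\tau\le2K$, it follows that
\begin{align}
\sum_lp_l\omega_l^2\le3K,\quad\E|\gamma_l|^2\le p_l^2\omega_l^2,\quad\E\|\bm h-\bm h^\star\|^2\le2K\tau. \label{lev}
\end{align}
Also $s_0\omega_l\ge1$, and $s_k\omega_l\ge\sqrt{K\tau}\ge e^{-\ell}$ for $k\le k^*$.

Say that path $l$ is \emph{missed} at stage $k$ if $\dist(\bm a_l,U_k)>\zeta$. Define
\begin{align}
\Phi_k=2\sum_{l\text{ missed at }k}|\gamma_l|+\sqrt{2N}\,\zeta\sum_l|\gamma_l|.
\end{align}
By \eqref{atom},
\begin{align}
\bm h^\star\in U_k+\Phi_k\conv\mathcal D. \label{mem}
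\end{align}

\subsection{The Pilot Matrix}
Let $S=\lceil\Gamma^2\rho^2K\rceil$, and let $\mathcal L_k$ be the event $\dim U_k\le S$. The subspaces $U_k$ increase, so these events decrease.

For a fixed subspace $V$, the inequalities
\begin{align}
\tfrac12\|\bm v\|\le\|\bm F\bm v\|\le2\|\bm v\|\quad\text{for all }\bm v\in V \label{emb}
\end{align}
fail with probability at most $2e^{C\dim V-cT}$. This is the standard singular value bound for sub-Gaussian matrices \cite[Thm.~4.6.1]{Vershynin18}.

The subspace $U_k$ is a fixed function of the lists $\mathcal A_1,\dots,\mathcal A_k$. Each $\mathcal A_i$ is independent over $\mathbb R$ modulo $U_{i-1}$, so on $\mathcal L_k$ the lists have total length at most $2S$. Consider all subspaces
\begin{align*}
V=U+\spn\{\bm d_1,\dots,\bm d_S,\bm v\}.
\end{align*}
Here $U$ is generated by such lists and has dimension at most $S$, the $\bm d_i$ are in $\mathcal D$, and $\bm v$ is one of the $\bm a_l$, one of the $\bm Z\bm a_l$, or a member of a fixed eigenbasis of $\bm R$. There are at most $e^{CS\ell}$ such subspaces, and $T\ge\ell^2S/2$. So \eqref{emb} holds for all of them except with probability $\delta/10$.

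Fix such an $\bm F$ from now on. The covariance of $\bm h-\bm h^\star$ is diagonal in the eigenbasis of $\bm R$. Hence \eqref{lev} and \eqref{emb} give
\begin{align}
\E\|\bm y-\bm F\bm h^\star\|^2\le8K\tau+\epsilon\le9K\tau. \label{res}
\end{align}

\subsection{The Derivative of the Residual}
We use the description of the Lasso in \cite{Tibshirani12}. The map $\bm y_k\mapsto\bm r_k$ is $1$-Lipschitz. The preimages of the relative interiors of the faces of $\mathcal C_k$ are finitely many convex sets, so their boundaries have measure zero. On each preimage the map is the projection onto the affine hull of the face.

Therefore, almost everywhere, its real Jacobian $\bm\Pi_k$ is the orthogonal projector onto the complement of $\bm FU_{k-1}+\spn_{\mathbb R}\bm F\mathcal A_k$. In particular,
\begin{align}
\|\bm\Pi_k\bm b\|\ge\dist(\bm b,\bm FW_k)\quad\text{for every }\bm b. \label{jac}
\end{align}
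We apply Gaussian integration by parts \cite{Stein81} to this map twice: once along a path, and once in the artificial noise.

\subsection{Strong Paths Are Rarely Missed}
Let $\pi_{l,k}$ be the probability that $\mathcal L_k$ holds and path $l$ is missed at stage $k$. We claim that
\begin{align}
\pi_{l,k}\le B^ks_k\omega_l. \label{miss}
\end{align}
This holds for $k=0$. For $k\ge1$, condition on $\bm w,\bm y_1,\dots,\bm y_{k-1}$, which fixes $\mathcal C_k$. Put $\bm\Sigma=\bm F\bm R\bm F^H$ and $\vartheta=\sum_{1\le i<k}s_i^{-2}\le2s_{k-1}^{-2}$. The conditional law of $\bm y_k$ is complex Gaussian with some mean $\bm m$ and covariance
\begin{align*}
\bm\Sigma_k=\bm\Sigma(\bm I+\vartheta\bm\Sigma)^{-1}+s_k^2\bm I.
\end{align*}
Comparing eigenvalues and using $s_k^2\ge\tau$, we obtain
\begin{align*}
\bm\Sigma_k^{-1}\preceq(\bm\Sigma+\tau\bm I)^{-1}+\vartheta\bm I.
\end{align*}

Let $\bm b=\bm F\bm a_l$ and $\bm X=[\bm F\bm R^{1/2},\ \sqrt\tau\bm I]$. Then $\bm X\bm X^H=\bm\Sigma+\tau\bm I$. Also $\bm b=\bm X\bm t$, where $\bm t$ stacks $\bm R^{1/2}\bm Z\bm a_l$ and $\sqrt\tau\bm F\bm Z\bm a_l$. By \eqref{emb},
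\begin{align*}
\bm b^H(\bm\Sigma+\tau\bm I)^{-1}\bm b\le\|\bm t\|^2\le4\bm a_l^H\bm Z\bm a_l\le4\omega_l^2.
\end{align*}
Since $\|\bm b\|\le2$, we get $\bm b^H\bm\Sigma_k^{-1}\bm b\le4\omega_l^2+8s_{k-1}^{-2}$.

By \eqref{atom}, $|\langle\bm r_k,\bm b\rangle|\le2\ell s_k$. The derivative of $\langle\bm r_k,\bm b\rangle$ in the direction $\bm b$ is $\|\bm\Pi_k\bm b\|^2$. Integration by parts under the conditional law gives
\begin{align}
\E\|\bm\Pi_k\bm b\|^2&=2\,\E\big[\langle\bm r_k,\bm b\rangle\langle\bm b,\bm\Sigma_k^{-1}(\bm y_k-\bm m)\rangle\big]\notag\\
&\le2\ell s_k\sqrt{2\bm b^H\bm\Sigma_k^{-1}\bm b}\notag\\
&\le8\ell s_k(\omega_l+1/s_{k-1}). \label{stein1}
\end{align}

Suppose $\mathcal L_k$ holds and $l$ is missed at stage $k$. Corollary~\ref{co:cl} gives $\dist(\bm a_l,W_k)>1/2$. Then \eqref{emb} and \eqref{jac} give $\|\bm\Pi_k\bm b\|>1/4$. Moreover, $\mathcal L_{k-1}$ holds and $l$ is missed at stage $k-1$, and this event is determined by the conditioning. Markov's inequality and \eqref{stein1} yield
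\begin{align*}
\pi_{l,k}&\le128\,\ell s_k(\omega_l+1/s_{k-1})\,\pi_{l,k-1}\\
&\le128\,\ell s_k\omega_l(1+B^{k-1})\le B^ks_k\omega_l.
\end{align*}
This proves \eqref{miss}.

The coefficient $\gamma_l$ is complex Gaussian. By \eqref{lev}, for any event $\mathcal O$,
\begin{align*}
\E[|\gamma_l|1_{\mathcal O}]\le p_l\omega_l\big(\ell\Pr(\mathcal O)+e^{-\ell^2/2}\big).
\end{align*}
Both $e^{-\ell^2/2}$ and $\sqrt{2N}\zeta$ are at most $e^{-\ell}\le s_k\omega_l$. Thus
\begin{align}
\E[\Phi_k1_{\mathcal L_k}]\le(2\ell B^k+3)s_k\sum_lp_l\omega_l^2\le B^{k+1}Ks_k. \label{Phi}
\end{align}

\subsection{The Subspaces Stay Small}
Now condition on $\bm h,\bm w,\bm z_1,\dots,\bm z_{k-1}$. Let $\bm P$ project onto $(\bm FU_{k-1})^\perp$, and put $\bm f=\bm P\bm y_k-\bm r_k$. The Jacobian $\bm P-\bm\Pi_k$ of $\bm f$ is a real projector of rank $|\mathcal A_k|$. Integration by parts in $\bm z_k$ gives
\begin{align}
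\E|\mathcal A_k|=2s_k^{-2}\,\E\langle\bm z_k,\bm f\rangle. \label{stein2}
\end{align}
By \eqref{mem}, $\bm P\bm y=\bm v+\bm e$, where $\bm e=\bm P(\bm y-\bm F\bm h^\star)$ and $|\langle\bm v,\bm r\rangle|\le\ell s_k\Phi_{k-1}$ for all $\bm r\in\mathcal C_k$.

Suppose first that $2\bm P\bm z_k\in\mathcal C_k$. The vector $\bm r_k$ is also the projection of $\bm P\bm y_k$ onto $\mathcal C_k$, so $\langle\bm f,2\bm P\bm z_k-\bm r_k\rangle\le0$. Put $\bm\Delta=\bm r_k-\bm P\bm z_k$. Then $\bm\Delta\in\frac32\mathcal C_k$ and $\bm f=\bm v+\bm e-\bm\Delta$. Hence
\begin{align*}
\langle\bm z_k,\bm f\rangle\le\langle\bm\Delta,\bm f\rangle&=\langle\bm\Delta,\bm v\rangle+\langle\bm\Delta,\bm e\rangle-\|\bm\Delta\|^2\\
&\le\tfrac32\ell s_k\Phi_{k-1}+\tfrac14\|\bm e\|^2.
\end{align*}

Since $\|\bm F\bm d\|\le2$ on $\mathcal D$, the event $2\bm P\bm z_k\notin\mathcal C_k$ has probability at most $|\mathcal D|e^{-\ell^2/16}$. On it we use $\|\bm f\|\le\|\bm y_k\|$. We have $T\le N$, $e^{-\ell}\le s_k\le2$ and $\E\|\bm y\|^2\le5$. By the Cauchy--Schwarz inequality, this event contributes at most $e^{C\ell-\ell^2/32}\le1$ to the overall mean of \eqref{stein2}.

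Averaging over the conditioning and using \eqref{res} and \eqref{Phi},
\begin{align}
\E\big[|\mathcal A_k|1_{\mathcal L_{k-1}}\big]\le3\ell\rho B^kK+\tfrac92K+1\le\rho B^{k+1}K.
\end{align}
Corollary~\ref{co:cl} gives $\dim U_k\le B(\dim U_{k-1}+|\mathcal A_k|)$. By induction,
\begin{align*}
\E[\dim U_k\,1_{\mathcal L_{k-1}}]\le k\rho B^{k+2}K.
\end{align*}
Apply Markov's inequality at the first stage where $\mathcal L_k$ fails. It shows that $\mathcal L_{k^*}$ fails with probability at most $J^2\rho B^{J+2}K/S\le\delta/10$.

\subsection{The Final Fit}
Let $t=\Gamma Ks_{k^*}$, so that $t^2/S\le K\tau$. By \eqref{Phi}, the probability that $\mathcal L_{k^*}$ holds and $\Phi_{k^*}>t$ is at most $\delta/10$. Assume from now on that $\mathcal L_{k^*}$ holds and $\Phi_{k^*}\le t$.

By \eqref{mem}, $\bm h^\star$ is feasible in \eqref{fit}. So $\bm v=\hat{\bm h}_{k^*}-\bm h^\star$ satisfies $\|\bm F\bm v\|\le2\|\bm y-\bm F\bm h^\star\|$. It has the form $\bm v=\bm u+2t\bar{\bm d}$ with $\bm u\in U_{k^*}$ and $\bar{\bm d}\in\conv\mathcal D$.

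We use Maurey's empirical method \cite{Vershynin18}. Draw i.i.d.\ atoms $\bm d_1,\dots,\bm d_S$ with mean $\bar{\bm d}$, and put $\tilde{\bm v}=\bm u+(2t/S)\sum_i\bm d_i$. Every value of $\tilde{\bm v}$ obeys \eqref{emb}. Averaging over the $\bm d_i$ only,
\begin{align*}
\|\bm v\|^2\le\E\|\tilde{\bm v}\|^2&\le4\,\E\|\bm F\tilde{\bm v}\|^2\le4\|\bm F\bm v\|^2+64t^2/S\\
&\le16\|\bm y-\bm F\bm h^\star\|^2+64K\tau.
\end{align*}

The vectors $\bm y-\bm F\bm h^\star$, $\bm h-\bm h^\star$ and $\bm w'$ are centered Gaussian with mean energy at most $9K\tau$. Each has energy at most $CK\tau\ln(1/\delta)$ except with probability $\delta/10$. When these bounds hold,
\begin{align*}
\|\hat{\bm h}_{k^*}-\bm h\|^2\le CK\tau\ln(1/\delta).
\end{align*}

Finally, $\bm F'$ is independent of the $J+1$ vectors $\hat{\bm h}_k-\bm h$. Except with probability $\delta/10$, it preserves all their norms within a factor of two. The selection rule then gives
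\begin{align*}
\|\hat{\bm h}-\bm h\|\le4\|\hat{\bm h}_{k^*}-\bm h\|+4\|\bm w'\|.
\end{align*}
The exceptional probabilities add up to less than $\delta$, and $K\tau=\mathcal E(K)+\epsilon$. This proves the theorem.

\begin{thebibliography}{99}
\bibitem{Adhikary13} A. Adhikary, J. Nam, J.-Y. Ahn, and G. Caire, ``Joint spatial division and multiplexing: The large-scale array regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Tang13} G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{Chen16} X. Chen, D. M. Kane, E. Price, and Z. Song, ``Fourier-sparse interpolation without a frequency gap,'' in \emph{Proc. FOCS}, 2016.
\bibitem{Cai26} D. Cai, X. Chen, X. Shao, and Y. Wang, ``Improved algorithms for learning Fourier-sparse signals,'' arXiv:2608.06385, 2026.
\bibitem{CuiDai22} M. Cui and L. Dai, ``Channel estimation for extremely large-scale MIMO: Far-field or near-field?'' \emph{IEEE Trans. Commun.}, vol.~70, 2022.
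\bibitem{Wang24} H. Wang, J. Fang, H. Duan, and H. Li, ``Near/far-field channel estimation for terahertz systems with ELAAs: A block-sparse-aware approach,'' arXiv:2404.05544, 2024.
\bibitem{Liu23} S. Liu, X. Yu, Z. Gao, and D. W. K. Ng, ``DPSS-based codebook design for near-field XL-MIMO channel estimation,'' arXiv:2310.18180, 2023.
\bibitem{Daei26} S. Daei, G. Fodor, and M. Skoglund, ``Living off the grid: Continuous range-angle super-resolution for near-field XL-MIMO,'' arXiv:2604.10234, 2026.
\bibitem{Chen26} L. Chen, X. Yuan, and Y.-J. A. Zhang, ``Scalable high-precision near-field channel parameter estimation via spatial chirp structure,'' arXiv:2609.19626, 2026.
\bibitem{Bucci89} O. M. Bucci and G. Franceschetti, ``On the degrees of freedom of scattered fields,'' \emph{IEEE Trans. Antennas Propag.}, vol.~37, 1989.
\bibitem{Ding22} L. Ding, E. G. Str\"om, and J. Zhang, ``Degrees of freedom in 3D linear large-scale antenna array communications: A spatial bandwidth approach,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, 2022.
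\bibitem{Gustafsson24} M. Gustafsson, ``Shadow area and degrees of freedom for free-space communication,'' arXiv preprint, 2024.
\bibitem{Zhang14} Y. Zhang, M. J. Wainwright, and M. I. Jordan, ``Lower bounds on the performance of polynomial-time algorithms for sparse linear regression,'' in \emph{Proc. COLT}, 2014.
\bibitem{Chandra25} G. Chandrasekaran, R. Meka, and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211, 2025.
\bibitem{Vaswani10} N. Vaswani and W. Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol.~58, 2010.
\bibitem{WangYin10} Y. Wang and W. Yin, ``Sparse signal reconstruction via iterative support detection,'' \emph{SIAM J. Imaging Sci.}, vol.~3, 2010.
\bibitem{Mattila15} P. Mattila, \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge Univ. Press, 2015.
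\bibitem{Sawyer87} E. Sawyer, ``Families of plane curves having translates in a set of measure zero,'' \emph{Mathematika}, vol.~34, 1987.
\bibitem{Wolff99} T. Wolff, ``Recent work connected with the Kakeya problem,'' in \emph{Prospects in Mathematics}. Amer. Math. Soc., 1999.
\bibitem{Avron19} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, ``A universal sampling method for reconstructing signals with simple Fourier transforms,'' in \emph{Proc. STOC}, 2019.
\bibitem{Vershynin18} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Tibshirani12} R. J. Tibshirani and J. Taylor, ``Degrees of freedom in lasso problems,'' \emph{Ann. Statist.}, vol.~40, 2012.
\bibitem{Stein81} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, 1981.
\end{thebibliography}

\end{document}
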